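# Iterated Pitman-Yor Synthetic Data Generation: Sharp Privacy and Accuracy Rates

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Pitman-Yor release mechanism replaces $n$ confidential records with a draw from the posterior predictive distribution. We ask what happens if it is run $t$ times, each time on its own previous output, and only the last dataset is published. For discount $\sigma\in(0,1)$, any $\epsilon>0$ and $t\le n$, the release is $(\epsilon,\delta)$-differentially private over all datasets with $\delta$ of exact order $t^{-(1+\sigma)}$. The limiting constant is given by values of the Riemann zeta function. For discrete data, the release is as accurate as a real sample of size $n/t$, whereas a single run with that accuracy has $\delta$ at least of order $1/t$. No choice of intermediate sample sizes improves this trade-off. Consistent private release by iteration is therefore possible exactly when $n^{1+\sigma}\delta\to\infty$. This allows $\delta=o(1/n)$, which a single run cannot reach.

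**Key-words:** Differential Privacy, Synthetic Data, Pitman-Yor process, Privacy Amplification, Model Collapse

## 1. Introduction

### 1.1. The problem of releasing rare values

Lazzarini (2023) proposed to model confidential data as a sample from a Pitman-Yor (PY) process and to publish $m$ draws from the posterior predictive distribution. This Bayesian nonparametric (BNP) mechanism adds no external noise, and under the model its output is again a PY sample. For a positive discount $\sigma$, the guarantees in that thesis and in its continuation by Menicucci et al. (2026) concern only the dataset at hand. For $\sigma=0$, Menicucci et al. (2026) prove a guarantee over all datasets with $\delta=O(m/n)$. Both works conclude that a positive discount is unfavourable to privacy.

The obstacle is a value held by one individual. For $m\le n$ it is published with probability of order $m/n$. The usual requirement $\delta=o(1/n)$ thus fails even for $m=1$.

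The output of the mechanism is itself a dataset with ties, so it is a valid input. Does the curator gain anything by running the mechanism repeatedly before publishing? Privacy can only improve, but accuracy deteriorates. The question is whether iterating is better than simply releasing fewer records.

Such loops have been studied as iterated learning (Griffiths and Kalish (2007)) and as model collapse (Shumailov et al. (2024)). Suresh et al. (2024) show that, under repeated multinomial resampling, a rare symbol survives $t$ generations with probability of order $1/t$. This is no better than subsampling $n/t$ records. Balle et al. (2019) study how Markov post-processing amplifies an existing privacy guarantee, and Pierquin et al. (2025) study amplification by synthetic data in linear regression. To our knowledge, the privacy of iterated PY sampling has not been analysed.

### 1.2. Our contribution

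We show that iteration helps precisely when $\sigma>0$. After $t$ generations of size $n$, the worst-case $\delta$ has order $t^{-(1+\sigma)}$, and we compute the limiting constant for every $\epsilon$. We also determine the total variation error, up to constants, for every non-degenerate discrete distribution and every sequence of generation sizes. At privacy level $(\epsilon,\delta)$, the best iterated release is worth $n\delta^{1/(1+\sigma)}$ real records. A single run is worth at most a constant times $n\delta$.

The reason is that each generation subtracts $\sigma$ from every frequency. This is negligible for a frequent value, but it changes the lifetime exponent of a rare one. The exponent $1+\sigma$ is known for the lifetimes of atoms in related continuous-time processes (Forman et al. (2022), Rogers and Winkel (2022)).

A lifetime estimate does not by itself give privacy. A record also causes new values to be created, and these outlive it with probability of order $1/t$. The main work is to show that this indirect influence can be charged to $\epsilon$ instead of $\delta$. For this we use a finite-sample form of the line-of-descent representation of Griffiths et al. (2021), obtained from the up and down operators of Petrov (2009) by a commutation argument in the style of Fulman (2009).

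Our optimality statements concern iterated PY mechanisms. Histograms with added noise and a threshold (Korolova et al. (2009)) have a better, logarithmic, dependence on $1/\delta$, but their output does not follow the Bayesian model.

### 1.3. Outline of the paper

Section 2 fixes notation. Section 3 defines the mechanism and presents the privacy theorems. Section 4 treats consistency and the optimal trade-off, and Section 5 concludes. Appendix A contains the remaining proofs.

## 2. Background material

### 2.1. Differential privacy definitions

Records lie in a Polish space $\mathbb X$. All our outputs are exchangeable, so we regard datasets as multisets and write $+$ for their union. Two datasets of size $n$ are *neighbours* if they differ in one record. For probability measures $P,P'$, let
$$\Delta_\epsilon(P,P')=\sup_E\{P(E)-e^\epsilon P'(E)\}.$$
This is the mass of $(P-e^\epsilon P')_+$, and it cannot increase when a common kernel is applied to both measures. We write $\Delta_\epsilon(P,P';O)$ for the supremum over $E\subseteq O$.

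A mechanism is $(\epsilon,\delta)$-differentially private (Dwork et al. (2006)) if $\Delta_\epsilon\le\delta$ for the output laws of every ordered pair of neighbours.

### 2.2. Pitman-Yor process

Fix a non-atomic probability measure $H$, a strength $\theta>0$ and a discount $\sigma\in(0,1)$, all chosen without looking at the data. Positive constants $c,C$ depend only on $\sigma,\theta,\epsilon$ and may change from line to line.

If $\mathbf x$ has distinct values $x_1^*,\dots,x_K^*$ with frequencies $n_1,\dots,n_K$, set
$$\omega^\theta_{\mathbf x}=(\theta+K\sigma)H+\sum_{j=1}^K(n_j-\sigma)\delta_{x_j^*}.$$
The predictive distribution of the PY process (Pitman and Yor (1997)) is $\omega_{\mathbf x}^\theta/(\theta+|\mathbf x|)$. Let $Q_m(\cdot\mid\mathbf x)$ be the law of $m$ successive predictive draws, each added to the conditioning set before the next is made.

Equivalently, the draws are i.i.d. from a random measure with the posterior law. By Pitman (1996), this measure is $\sum_jP_j\delta_{x_j^*}+P_0\tilde p$, where
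$$(P_1,\dots,P_K,P_0)\sim\mathrm{Dir}(n_1-\sigma,\dots,n_K-\sigma,\theta+K\sigma)\tag{1}$$
and $\tilde p$ is an independent PY process of strength $\theta+K\sigma$.

Let $\mu_m^\theta=Q_m(\cdot\mid\emptyset)$ be the law of a prior sample. Exchangeability gives
$$\mu_n^\theta(d\mathbf x)Q_m(d\mathbf z\mid\mathbf x)=\mu_m^\theta(d\mathbf z)Q_n(d\mathbf x\mid\mathbf z).\tag{2}$$

Finally, $(\alpha)_j=\Gamma(\alpha+j)/\Gamma(\alpha)$, and $\mathrm{NB}(\alpha)$ is the law with masses $(\alpha)_j2^{-\alpha-j}/j!$ and generating function $(2-z)^{-\alpha}$.

## 3. Our approach

### 3.1. Iterated BNP mechanism

A *schedule* is a deterministic sequence of positive integers $\mathbf m=(m_0,\dots,m_t)$ with $m_0=n$. We put
$$T=\sum_{s=0}^t\frac1{m_s}.$$

> **Algorithm 1** Iterated BNP mechanism
>
> Set $\mathbf Z^{(0)}=\mathbf x$;
>
> **for** $s=1,\dots,t$ **do** sample $\mathbf Z^{(s)}\sim Q_{m_s}(\cdot\mid\mathbf Z^{(s-1)})$;
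>
> **return** $\mathbf Z^{(t)}$ only.

Let $\delta_{\mathbf m}(\epsilon)$ be the least $\delta$ for which Algorithm 1 is $(\epsilon,\delta)$-private. For the *constant schedule* $m_s\equiv n$ we write $\delta_{n,t}(\epsilon)$.

Iteration preserves the link with the Bayesian model. By (2), if $\mathbf X\sim\mu_n^\theta$ then $\mathbf Z^{(t)}\sim\mu_{m_t}^\theta$. Moreover, running the reversed schedule from $\mathbf Z^{(t)}$ gives an exact draw from the conditional law of $\mathbf X$.

We will use two structural properties.

**(S1) Splitting.** Divide $\mathbf x$ into groups $\mathbf x_i$ that share no values, and assign them strengths $\theta_i\ge0$ with sum $\theta$. Then $\omega_{\mathbf x}^\theta=\sum_i\omega_{\mathbf x_i}^{\theta_i}$. Each draw can therefore be made by first choosing a group from a Pólya urn and then using that group's predictive distribution.

The group sizes form a Markov chain whose transitions are Dirichlet-multinomial with parameters $\theta_i+|\mathbf x_i|$, whatever $\sigma$ is. Given the paths of these sizes, the groups are independent iterated mechanisms with strengths $\theta_i$. Sizes may now vanish, and an empty group of strength zero stays empty. By (2), a group that starts as a prior sample of its own strength remains one. This includes an initially empty group of positive strength.

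**(S2) Isolating a value.** If $a$ has frequency $k\ge1$ and $\mathbf x^\circ$ consists of the other records, then $\omega_{\mathbf x}^\theta=(k-\sigma)\delta_a+\omega_{\mathbf x^\circ}^{\theta+\sigma}$. Hence the frequency $A_s$ of $a$ is a Markov chain:
$$q_s\mid A_s\sim\mathrm{Beta}(A_s-\sigma,\,m_s-A_s+\theta+\sigma),\qquad A_{s+1}\mid q_s\sim\mathrm{Bin}(m_{s+1},q_s),\tag{3}$$
with $q_s=0$ when $A_s=0$. Given a positive path of $A_s$, the other records follow the iterated mechanism with strength $\theta+\sigma$ and sizes $m_s-A_s$.

Put $\xi_s=A_s/m_s$ and consider the sequence $\xi_0,q_0,\xi_1,q_1,\dots$ Binomial steps preserve the conditional mean. The beta step out of $\xi_s$ lowers it by an amount in $[0,(\sigma+\theta)/m_s]$. By the binomial and beta moment formulas, a step into or out of $\xi_s$, taken from a current value $v$, has
$$\text{variance}\le\frac v{m_s},\qquad\text{fourth central moment}\le\frac{3v^2}{m_s^2}+\frac{6v}{m_s^3}.\tag{4}$$

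### 3.2. Privacy preserving theorems

**Theorem 3.1.** *For every $\epsilon>0$ there is $C$ such that, for all $n,t\ge1$,*
$$\delta_{n,t}(\epsilon)\le C\,t^{-(1+\sigma)}.$$

The next result shows that this order is exact for $t\le n$. It applies to every schedule.

**Theorem 3.2.** *For every schedule and every $\epsilon\ge0$,*
$$\delta_{\mathbf m}(\epsilon)\ge c\,e^{-CT}(nT)^{-(1+\sigma)}\qquad\text{and}\qquad\delta_{\mathbf m}(\epsilon)\ge\frac{(1-\sigma)^{2t}e^{-2\theta T}}{3nT}.$$
*The second bound also holds for $\sigma=0$.*

To describe the limiting constant, let $V(0)=0$ and
$$V(k)=\frac{\sin\pi\sigma}{\pi}\sum_{i=1}^k(-1)^i\binom ki\zeta(i-\sigma),\qquad \kappa_\sigma(\epsilon)=\sup_{k\ge0}\{V(k+1)-e^\epsilon V(k)\}.$$

**Theorem 3.3.** *For every $\epsilon>0$, the constant $\kappa_\sigma(\epsilon)$ is finite and*
$$\lim_{t\to\infty}\limsup_{n\to\infty}\big|t^{1+\sigma}\delta_{n,t}(\epsilon)-\kappa_\sigma(\epsilon)\big|=0.$$
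*For all sufficiently large $\epsilon$, $\kappa_\sigma(\epsilon)=V(1)=|\zeta(1-\sigma)|\sin(\pi\sigma)/\pi$.*

The limit does not depend on $\theta$ or $H$. For $\sigma=1/2$, one has $V(1)\approx0.465$. Theorems 3.2 and 3.3 are proved in the Appendix.

### 3.3. Proof of the privacy guarantee

In this subsection the schedule is constant. We need four lemmas; the longer proofs are in the Appendix.

**Lemma 3.1.** *A value of frequency $k$ appears in $\mathbf Z^{(t)}$ with probability at most $C(k/t)^{1+\sigma}$.*

Suppose that $j$ records of $\mathbf x$ have values in a finite set $S$. Let $\mathbf x^S$ be the random dataset in which these records are replaced by a sample from $\mu_j^\theta$. The next lemma controls their indirect influence.

**Lemma 3.2.** *For every event $E$,*
$$\mathbb P_{\mathbf x}[\mathbf Z^{(t)}\in E,\ \text{no value of }S\text{ appears in }\mathbf Z^{(t)}]\le\mathbb P_{\mathbf x^S}[\mathbf Z^{(t)}\in E]+j^2/t^2,$$
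$$\mathbb P_{\mathbf x^S}[\mathbf Z^{(t)}\in E]\le e^\epsilon\,\mathbb P_{\mathbf x}[\mathbf Z^{(t)}\in E]+C(j+1)^2/t^2.$$

Now write two neighbours as $\mathbf y+a$ and $\mathbf y+b$, where $a\ne b$ have frequencies $k\le l$ in $\mathbf y$. Let $P_s,P_s'$ be the two laws of $\mathbf Z^{(s)}$, **in either order**. Let $\bar P_s,\bar P_s'$ be the corresponding laws after the replacement with $S=\{a\}$.

**Lemma 3.3.** *$\Delta_\epsilon(P_1,P_1')\le Ce^{-ck}$.*

*Proof.* We may assume $k\ge1$. The two posteriors differ only in their Dirichlet weights (1). If $w_a,w_b$ are the weights of $a,b$, the likelihood ratio is $\frac{w_a/(k-\sigma)}{w_b/(l-\sigma)}$ or its inverse. Under either posterior, $w_a/w_b$ is a ratio of independent gamma variables whose shapes are within $1$ of $k$ and $l$. By Chernoff's bound, the likelihood ratio leaves $[e^{-\epsilon},e^\epsilon]$ with probability at most $Ce^{-ck}$. □

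**Lemma 3.4.** *If $u\ge1$ is an integer with $k\le u$ and $l+1\ge u^{12}$, then $\Delta_\epsilon(\bar P_u,\bar P_u')\le Ce^{-cu}$.*

*Proof (Theorem 3.1).* We may assume $t\ge4$. Partition the outputs into $O_1$, where $a$ appears; $O_2$, where $b$ appears but $a$ does not; and $O_3$, where neither appears. With $\beta=(3+\sigma)/2>1+\sigma$, we prove
$$\begin{aligned}
\Delta_{2\epsilon}(P_t,P_t';O_1)&\le Ce^{-ck}\,t^{-1-\sigma},\\
\Delta_{2\epsilon}(P_t,P_t';O_2)&\le Ce^{-cl^{1/12}}t^{-1-\sigma}+Ct^{-\beta},\\
\Delta_{2\epsilon}(P_t,P_t';O_3)&\le Ct^{-\beta}.
\end{aligned}\tag{5}$$
Since $\epsilon$ is arbitrary, adding these bounds proves the theorem.

We first combine an early privacy bound with the lifetime bound. Suppose that $\Delta_\epsilon(P_u,P_u')\le\eta$ for some $u\le t/2$. Suppose also that every output in $E$ contains a given value, whose frequency is $A_s$. By (4), $\mathbb E[A_u^2]\le A_0^2+2uA_0$. The Markov property, Lemma 3.1 and Hölder's inequality give
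$$\begin{aligned}P_t(E)-e^\epsilon P_t'(E)&\le Ct^{-1-\sigma}\int A_u^{1+\sigma}\,d(P_u-e^\epsilon P_u')_+\\&\le Ct^{-1-\sigma}\,\eta^{(1-\sigma)/2}(A_0^2+2uA_0)^{(1+\sigma)/2}.\end{aligned}\tag{6}$$
The same argument applies to $\bar P,\bar P'$. Taking $u=1$ and using Lemma 3.3 yields the first line of (5).

Next let $L=t^{(1-\sigma)/4}$, so that $L^2/t^2=t^{-\beta}$, and let $u=\lfloor\min(l+1,L)^{1/12}\rfloor$. Then $1\le u\le t/2$. There are two possibilities.

- If $k>u$, Lemma 3.3 gives $\Delta_\epsilon(P_u,P_u')\le Ce^{-cu}$.
- If $k\le u$, Lemma 3.4 gives the same bound for $\bar P_u,\bar P_u'$. For $E\subseteq O_2\cup O_3$, Lemma 3.2 gives $P_t(E)\le\bar P_t(E)+Ct^{-\beta}$ and $\bar P_t'(E)\le e^\epsilon P_t'(E)+Ct^{-\beta}$.

On $O_2\cup O_3$ we may therefore work with two chains whose laws at time $u$ satisfy $\Delta_\epsilon\le Ce^{-cu}$. The cost is a factor $e^\epsilon$ and an additive term $Ct^{-\beta}$.

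If $l+1\ge L$, then $e^{-cu}\le Ct^{-\beta}$, and the last two lines of (5) follow.

If $l+1<L$, then $l+1\le(u+1)^{12}$, and (6) applied to $b$ gives the second line. For the third line, apply both parts of Lemma 3.2 with $S=\{a,b\}$ and $j=k+l+1\le2L$. The two replaced datasets have the same law, so $P_t(E)\le e^\epsilon P_t'(E)+Ct^{-\beta}$ for $E\subseteq O_3$. □

## 4. Consistency

Following Wasserman and Zhou (2010), let the private records be i.i.d. from $\mathfrak p_0$, and compare $\mathfrak p_0$ with the empirical measure $e^{(\mathbf Z)}$ of the release. We assume that $\mathfrak p_0$ is discrete, with masses $p_j$ and largest mass $p_*$. Set
$$\Phi(T)=\sum_j\min\{p_j,\sqrt{p_jT}\}.$$
This function is nondecreasing, tends to $0$ as $T\to0$, and equals $1$ for $T\ge1$. It satisfies $\Phi(\lambda T)\le\sqrt\lambda\,\Phi(T)$ for $\lambda\ge1$.

**Theorem 4.1.** *For every schedule and every discrete $\mathfrak p_0$,*
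$$c(1-p_*)^{3/2}\,\Phi(T)\le\mathbb E\|e^{(\mathbf Z)}-\mathfrak p_0\|_{\rm TV}\le(2+\sigma+\theta)\,\Phi(T).$$

For $t=0$ this is the known order of the error of a real sample of size $n$ (Berend and Kontorovich (2013)). Thus $1/T$ is the effective sample size. On a bounded metric space, the upper bound also gives a 1-Wasserstein rate for $\sigma>0$. The rates of Menicucci et al. (2026) cover $\sigma\le0$.

*Proof.* Fix an atom of mass $p$ and prepend $q_{-1}=p$ to the sequence in (4). Its Doob decomposition gives $\xi_t-p=M-R$. Here $M$ is the final value of a centred martingale, and $R\in[0,(\sigma+\theta)T]$ is the final value of a nondecreasing process. By (4), every term of the sequence has mean at most $p$ and second moment at most $p^2+2pT$. Also $\mathbb E[M^2]\le2pT$.

Let $d=\mathbb E|\xi_t-p|$. Then $d\le2p$ and $d\le\sqrt{2pT}+(\sigma+\theta)T$. Hence $d\le(2+\sigma+\theta)\min\{p,\sqrt{pT}\}$.

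For the lower bound, note that $\mathbb E[R]=|\mathbb E[\xi_t-p]|\le d$. It follows that $\mathbb E|M|\le2d$ and that $\mathbb E|q_s-p|\le3d$ for $s<t$. If $d\le p(1-p)/6$, the binomial steps alone give
$$\mathbb E[M^2]\ge\sum_{s=0}^t\frac{\mathbb E[q_{s-1}(1-q_{s-1})]}{m_s}\ge\frac{p(1-p)T}2.$$

Rosenthal's inequality (Hall and Heyde (1980), Theorem 2.12) bounds $\mathbb E[M^4]$ by a constant times the sum of two terms: the second moment of the sum of the conditional variances, and the sum of the fourth moments of the increments. By (4), this gives $\mathbb E[M^4]\le CpT^2(p+T)$. Hölder's inequality now yields
$$2d\ge\mathbb E|M|\ge\frac{\mathbb E[M^2]^{3/2}}{\mathbb E[M^4]^{1/2}}\ge c(1-p)^{3/2}\min\{p,\sqrt{pT}\}.$$
This bound on $d$ is immediate if $d>p(1-p)/6$. Finally, the expected total variation distance lies between one half of the sum of the $d$'s over all atoms and that sum. □

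**Corollary 4.1.** *Let $p_*<1$, $\epsilon>0$ and $\delta\in(0,1)$. Up to constants depending only on $\sigma,\theta,\epsilon,p_*$,*
$$\inf_{\mathbf m:\ \delta_{\mathbf m}(\epsilon)\le\delta}\mathbb E\|e^{(\mathbf Z)}-\mathfrak p_0\|_{\rm TV}\ \asymp\ \Phi\Big(\frac1{n\delta^{1/(1+\sigma)}}\Big),$$
*and a constant schedule attains this order. In particular, consistent $(\epsilon,\delta_n)$-private schedules exist if and only if $n^{1+\sigma}\delta_n\to\infty$. Among schedules with at most $r$ generations, the infimum is at least a constant, depending also on $r$, times $\Phi(1/(n\delta))$.*

*Proof.* For the upper bound, take $t=\lceil(C/\delta)^{1/(1+\sigma)}\rceil$ in Theorem 3.1, so that $T=(t+1)/n$, and apply Theorem 4.1.

For the lower bounds, a schedule with $T>1$ has $\Phi(T)=1$. If $T\le1$, Theorem 3.2 forces both $T\ge c/(n\delta^{1/(1+\sigma)})$ and $T\ge c(1-\sigma)^{2t}/(n\delta)$. Theorem 4.1 concludes the proof. □

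For example, let $\mathfrak p_0$ have finitely many atoms, at least two, and let $\delta=n^{-\gamma}$ with $1\le\gamma<1+\sigma$. No bounded number of generations is consistent. Algorithm 1 releases $n$ records with error of order $n^{-(1+\sigma-\gamma)/(2+2\sigma)}$. When $\sigma=0$, the second bound of Theorem 3.2 limits the effective sample size to order $\max(1,n\delta)$, however many generations are used.

## 5. Conclusions

Under iteration, a positive discount improves the exponent of the privacy-accuracy trade-off. A fixed PY prior can then release a full-size, consistent dataset with a worst-case guarantee and $\delta=o(1/n)$. The constant in Theorem 3.1 is not explicit, and Theorem 3.3 is an iterated limit, so calibration at a given finite $n$ needs further work. We leave three questions open:

- Does Theorem 3.3 hold jointly as $t\to\infty$ with $t=o(n)$?
- What is the sharp bound when $\epsilon$ tends to zero with $t$?
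- Can another fixed species sampling prior achieve an exponent of $2$ or more?

## A. Appendix A - Additional proofs

### A.1. The lifetime of a value

Let $h(0)=0$ and $h(z)=\Gamma(z+1)/\Gamma(z-\sigma)$ for real $z\ge1$. On $[1,\infty)$ this function is increasing, $h(z)\asymp z^{1+\sigma}$, and $(\log h)'(z)\le C/z$. For $K\sim\mathrm{Bin}(m,q)$ we claim that
$$h(m)q^{1+\sigma}\le\mathbb E[h(K)]\le h(m)q^{1+\sigma}+\sigma h(1)(1-q)^m.\tag{7}$$
For $q>0$, substituting $i=m-K$ gives
$$\mathbb E[h(K)]=h(m)q^{1+\sigma}\sum_{i=0}^{m-1}\binom{m-1-\sigma}{i}q^{m-1-\sigma-i}(1-q)^i.$$
The sum is the Taylor polynomial of $z^{m-1-\sigma}$ about $q$, evaluated at $1$. The derivative of order $m$ is negative and that of order $m+1$ is positive. So the sum is at least $1$, and it becomes at most $1$ when the term $i=m$ is included. Multiplied by $h(m)q^{1+\sigma}$, that term equals $-\sigma h(1)(1-q)^m$. This proves (7).

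The beta moments in (3) are
$$\mathbb E[q_s^{1+\sigma}\mid A_s]=\frac{h(A_s)}{h(m_s+\theta+\sigma)},\qquad\mathbb E[q_s^{2+\sigma}\mid A_s]=\frac{(A_s+1)h(A_s)}{(m_s+\theta+\sigma+1)\,h(m_s+\theta+\sigma)}.\tag{8}$$

*Proof of Lemma 3.1.* We may assume $1\le k<t$. By (7) and (8), $h(A_s)+\sigma h(1)\mathbb 1\{A_s\ge1\}$ is a nonnegative supermartingale. Hence
$$\mathbb P[\sup\nolimits_sA_s\ge y]\le C(k/y)^{1+\sigma}\qquad\text{for all }y>0.\tag{9}$$

Before absorption at $0$, the drift of $A_s$ is at most $-\sigma$. The mean absorption time from a state $j$ is therefore at most $j/\sigma$. Let $\tau_y$ be the first time at which $A_s=0$ or $A_s\ge y$. Apply Markov's inequality on successive blocks of $\lceil2y/\sigma\rceil$ steps. For $y\ge1$ and any starting state, this gives $\mathbb P[\tau_y>r]\le2e^{-cr/y}$.

Let $y_i=t2^{-i}$, and let $I$ be the first index with $y_I\le k$, so that $\tau_{y_I}=0$. If $A_t\ge1$, then either $\sup_sA_s\ge t$, or $\tau_{y_i}-\tau_{y_{i+1}}>t2^{-i/2}/4$ for some $i<I$. The latter event requires reaching level $y_{i+1}$. By (9) and the strong Markov property, its probability is at most $C(k2^{i+1}/t)^{1+\sigma}e^{-c2^{i/2}}$. Summing over $i$ proves the lemma. □

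*Proof of Theorem 3.2.* Take neighbours in which $a$ has frequencies $1$ and $0$. The second almost surely never outputs $a$, so $\delta_{\mathbf m}(\epsilon)\ge\mathbb P[A_t\ge1]$ with $A_0=1$.

Let $\phi_s=\mathbb E[q_s^{1+\sigma}]$ and $\psi_s=\mathbb E[q_s^{2+\sigma}]$. By (7) and (8), $\phi_0\ge cn^{-1-\sigma}$ and $\phi_s\ge e^{-C/m_s}\phi_{s-1}$. Thus $\phi_s\le e^{CT}\phi_t$ for all $s\le t$.

For $K\ge1$ we have $(K+1)h(K)\le Kh(K-1)+(2+\sigma)h(K)$. If $K\sim\mathrm{Bin}(m,q)$, size-biasing and (7) give
$$\mathbb E[Kh(K-1)]\le mq\,\mathbb E[h(K)]\le mh(m)q^{2+\sigma}+\sigma\mathbb E[h(K)],$$
where we used $mq(1-q)^m\le\mathbb P[K=1]$. By (8), it follows that $\psi_s\le\psi_{s-1}+4\phi_s/m_s$. Also $\psi_0\le4\phi_0/m_0$. Hence $\psi_t\le4Te^{CT}\phi_t$, and Hölder's inequality gives
$$\mathbb P[A_t\ge1]=\mathbb P[q_t>0]\ge\phi_t(\phi_t/\psi_t)^{1+\sigma}\ge ce^{-CT}(nT)^{-1-\sigma}.$$

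For the second bound, $(A_s-\sigma)_+\ge(1-\sigma)A_s$ implies $\mathbb E[\xi_t]\ge(1-\sigma)^te^{-\theta T}/n$. By (4), $\mathbb E[\xi_t^2]\le n^{-2}+2T/n\le3T/n$. The Cauchy-Schwarz inequality completes the proof. □

### A.2. Lines of descent

The *shape* of a dataset is its multiset of frequencies. For sizes $m_0,\dots,m_t\ge0$, run the mechanism with **zero discount** from $m_0$ distinct values. Let $\rho_{\mathbf m}$ be the law of the number of these values present at time $t$.

**Lemma A.1.** *For every discount in $[0,1)$ and every starting dataset, the shape of $\mathbf Z^{(t)}$ can be generated as follows: draw $w\sim\rho_{\mathbf m}$, keep $w$ uniformly chosen starting records, and extend them to size $m_t$ by predictive draws. Moreover,*
$$\sum_w\rho_{\mathbf m}(w)\frac w{w+\theta}=\prod_{s=0}^t\frac{m_s}{m_s+\theta}.\tag{10}$$

*Proof.* Let $\mathsf U$ append a predictive draw and let $\mathsf D$ delete a uniformly chosen record. Products are read from left to right.

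Write $\mathbf x_{-i}$ for $\mathbf x$ without its $i$-th record. The measure $\omega^\theta_{\mathbf x}-\omega^\theta_{\mathbf x_{-i}}$ equals $\delta_{x_i}$ if $x_i$ is repeated, and $(1-\sigma)\delta_{x_i}+\sigma H$ otherwise. In both cases, adding a draw from it to $\mathbf x_{-i}$ restores the shape of $\mathbf x$. On shapes of size $N$, therefore,
$$\mathsf{UD}=\lambda_N\mathsf{DU}+(1-\lambda_N)\mathrm{Id},\qquad\lambda_N=\frac N{N+1}\cdot\frac{\theta+N-1}{\theta+N},$$
with $\mathsf{UD}=\mathrm{Id}$ for $N=0$. For zero discount, this identity holds for the datasets themselves.

Repeated substitution turns any word in $\mathsf U,\mathsf D$ leading from size $m_0$ to size $m_t$ into a mixture of the words $\mathsf D^{m_0-w}\mathsf U^{m_t-w}$. The mixing weights do not depend on the discount.

On datasets of size $N$, $Q_m$ is the total variation limit of $\mathsf U^L\mathsf D^{N+L-m}$ as $L\to\infty$. Taking a subsequential limit of the weights gives the same representation for Algorithm 1. The case of zero discount and distinct starting values identifies the weights as $\rho_{\mathbf m}$.

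In that case, both sides of (10) equal the probability that one further predictive draw is a starting value. For the left side, this probability equals $w/(w+\theta)$ after the deletions and is a martingale under $\mathsf U$. For the right side, take expectations one generation at a time. □

**Lemma A.2.** *With zero discount and the constant schedule, two given values of frequency one both survive $t$ generations with probability at most $2/t^2$.*

*Proof.* In each generation, records choose a parent from a Pólya urn with $n$ unit weights and a weight $\theta$ for having no parent. These exchangeable choices are independent across generations.

Let $W_r$ be the number of ancestors of generation $t$ in generation $t-r$, and put $Y_r=W_r(W_r-1)/(n(n-1))$. By symmetry, the required probability is $\mathbb E[Y_t]$. For $j\ge2$, inclusion-exclusion gives
$$\mathbb E[Y_{r+1}\mid W_r=j]=\frac{j(j-1)}{(\theta+n+j-1)(\theta+n+j-2)}\le\frac{Y_r}{(1+\sqrt{Y_r/2})^2}.$$
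The inequality uses $(j-1)^2\ge j(j-1)/2$. For $j\le1$, both $Y_r$ and $Y_{r+1}$ vanish. The last expression is concave in $Y_r$, so Jensen's inequality yields $\mathbb E[Y_{r+1}]^{-1/2}\ge\mathbb E[Y_r]^{-1/2}+2^{-1/2}$. Iterating proves the claim. □

*Proof of Lemma 3.2.* Apply (S1), giving strength $\theta$ to the $j$ records with values in $S$ and strength $0$ to the rest. Let $\mathbf G=(G_0,\dots,G_t)$ be the sizes of the first group. The joint law of $\mathbf G$ and the second group is the same under $\mathbf x$ and $\mathbf x^S$. Under $\mathbf x^S$, the first group at time $t$ has conditional law $\mu^\theta_{G_t}$.

*First inequality.* Under $\mathbf x$, replace each surviving value of $S$ by a fresh draw from $H$. This changes nothing on the event under consideration. The distinct values in the first group are now i.i.d. from $H$ given its shape.

In Lemma A.1, both $w=0$ and $w=1$ produce the shape of a prior sample. The total variation distance from the output under $\mathbf x^S$ is thus at most $\mathbb E[\rho_{\mathbf G}(w\ge2)]$. The law of $\mathbf G$ does not depend on the discount. Hence this expectation is the probability that at least two of $j$ given singletons survive under zero discount. By Lemma A.2, it is at most $j^2/t^2$.

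*Second inequality.* Under $\mathbf x$, split the first group again. Give strength $0$ to its $j$ records and strength $\theta$ to an initially empty subgroup. The laws of the sizes do not depend on the discount, so the former subgroup is extinct at time $t$ with conditional probability $\rho_{\mathbf G}(0)$. On that event the first group has law $\mu_{G_t}^\theta$. Consequently,
$$\mathbb P_{\mathbf x}[\mathbf Z^{(t)}\in E\mid\mathbf G]\ge\rho_{\mathbf G}(0)\,\mathbb P_{\mathbf x^S}[\mathbf Z^{(t)}\in E\mid\mathbf G].$$
It remains to bound $\mathbb P[\rho_{\mathbf G}(0)<e^{-\epsilon}]$.

Let $I_s=\sum_{r<s}(G_r+\theta)^{-1}$. By (10), $1-\rho_{\mathbf G}(0)\le(1+\theta)e^{-\theta I_t}$. The event $\rho_{\mathbf G}(0)<e^{-\epsilon}$ therefore implies $I_t\le\Lambda$, for a constant $\Lambda=\Lambda(\theta,\epsilon)$.

Given $G_s$, the beta-binomial variable $G_{s+1}$ has mean at most $G_s+\theta$ and variance at most $2(G_s+\theta)$. It follows that $(G_s+\theta)^2e^{-(3\theta+2)I_s}$ is a supermartingale. If $I_t\le\Lambda$, then $G_s+\theta\ge t/\Lambda$ for some $s<t$. The maximal inequality gives
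$$\mathbb P[I_t\le\Lambda]\le\Lambda^2e^{(3\theta+2)\Lambda}(j+\theta)^2/t^2.\qquad\square$$

### A.3. One rare and one frequent value

*Proof of Lemma 3.4.* We may assume that $u$ exceeds any fixed constant. Split each replaced dataset into three groups: the prior sample, with strength $\theta$; the copies of $b$, with strength $0$; and the rest, with strength $0$.

Let $G_s$ be the size of the first group, $B_s$ the frequency of $b$, and $J_s$ the number of other records in the second group. Put $N_s=G_s+J_s+B_s$. Under both datasets, $J_0=0$ and $N_0=k+l+1\ge u^{12}$, and the path $\mathbf N=(N_s)_{s\le u}$ has the same law. The value of $G_0$ is $k$ under one and $k+1$ under the other.

Condition on all these paths and suppose that $B_s\ge1$ throughout. By (S1) and (S2), $\mathbf Z^{(u)}$ then consists of $B_u$ copies of $b$ and three independent parts. These are a sample from $\mu_{G_u}^\theta$, a sample from $\mu^\sigma_{J_u}$, and the third group, whose law depends only on $\mathbf N$. Thus $\mathbf Z^{(u)}$ is obtained from $(\mathbf N,G_u,J_u)$ by the same kernel under both datasets.

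*Step 1: comparison chains.* Let $\hat G,\hat J$ be independent chains started at $G_0$ and $0$, with transitions $\mathrm{NB}(\hat G_s+\theta)$ and $\mathrm{NB}(\hat J_s+\sigma)$. By induction,
$$\mathbb E[z^{\hat G_u}]=(u+1-uz)^{-\theta}\Big(\frac u{u+1}+\frac1{u+1}\cdot\frac z{u+1-uz}\Big)^{G_0}.\tag{11}$$
Let $\pi_0,\pi_1$ be these laws for $G_0=0,1$. Comparing coefficients gives
$$\frac{\pi_1(j)}{\pi_0(j)}=\frac u{u+1}+\frac j{\theta u(u+1)}.$$
For large $u$, the ratio lies in $[e^{-\epsilon/3},e^{\epsilon/3}]$ unless $j>\epsilon\theta u^2/3$. Evaluating (11) at $z=1+1/(2u)$ shows that this event has probability at most $Ce^{-cu}$ under both laws.

Adding $k$ to $G_0$ convolves both laws with the same distribution. Hence the two laws of $(\hat G_u,\hat J_u)$ satisfy $\Delta_{\epsilon/3}\le Ce^{-cu}$, in either order.

*Step 2: typical paths.* Call $\mathbf N$ *regular* if all its increments are at most $N_0^{2/3}$ in absolute value. A regular path stays in $[N_0/2,2N_0]$.

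Given $N_s$, the variable $N_{s+1}$ is $\mathrm{Bin}(n,\gamma/\gamma')$, where $\gamma$ and $\gamma'$ are dependent gamma variables of shapes $N_s+\theta$ and $n+\theta$. Apply Chernoff bounds to these two variables and to the binomial. When $N_s\in[N_0/2,2N_0]$, an excessive increment has probability at most $Ce^{-cN_0^{1/3}}$. So $\mathbf N$ is regular except with probability $Ce^{-cu}$.

Call a path of $(G,J)$ *small* if $Y_s=G_s+J_s\le u^2$ for all $s\le u$. The $r$-th conditional factorial moment of $Y_{s+1}$ is at most $(Y_s+\theta+\sigma)_r$. Thus, for $0\le z<1$,
$$\mathbb E[(1+z)^{Y_{s+1}}\mid\text{past}]\le(1-z)^{-(Y_s+\theta+\sigma)}.$$
Iterating from $z=1/(2u)$ gives $\mathbb E[(1+1/(2u))^{Y_s}]\le2^{\theta+\sigma}(1+1/u)^{u+1}$ for $s\le u$. The path is therefore small except with probability $Ce^{-cu}$. The same calculation applies to $(\hat G,\hat J)$.

*Step 3: comparison of path probabilities.* On regular and small paths, $B_s\ge1$. Write $N=N_s$, $N'=N_{s+1}$ and $w=G_s+J_s+\theta+\sigma$. Given $\mathbf N$, the Dirichlet-multinomial probability of moving to $(G_{s+1},J_{s+1})=(g,j)$ is
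$$\frac{(G_s+\theta)_g}{g!}\,\frac{(J_s+\sigma)_j}{j!}\cdot\frac{\Gamma(N'+1)}{\Gamma(N'+1-g-j)}\,\frac{\Gamma(N+\theta)}{\Gamma(N+\theta-w)}\,\frac{\Gamma(N+N'+\theta-w-g-j)}{\Gamma(N+N'+\theta)}.$$
For $z\ge2$ and $0\le r\le z/2$, we have $\Gamma(z)/\Gamma(z-r)=z^r\exp O((r^2+r)/z)$. The product of the three gamma ratios is therefore
$$2^{-w-g-j}\exp O(u^2N_0^{-1/3}+u^4N_0^{-1})=2^{-w-g-j}\exp O(u^{-2}).$$
Given a regular $\mathbf N$, every small path thus has the same probability as under the comparison chains, up to a factor $\exp O(1/u)$. For large $u$ this factor lies in $[e^{-\epsilon/3},e^{\epsilon/3}]$.

To conclude, define the common kernel to be zero when $\mathbf N$ is not regular or $G_u+J_u>u^2$. Pass from $\bar P_u$ to its comparison chains by Step 3, change $G_0$ by Step 1, and return to $\bar P_u'$ by Step 3. The three factors multiply to at most $e^\epsilon$. By Steps 1 and 2, the additive errors total at most $Ce^{-cu}$. □

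### A.4. The limiting constant

As $n\to\infty$ with $t$ fixed, the path of the chain (3) converges in total variation to that of the chain $\hat A_{s+1}\sim\mathrm{NB}((\hat A_s-\sigma)_+)$. Write $r_t(k)=\mathbb P_k[\hat A_t\ge1]$.

The laws $\mathrm{NB}(\alpha)$ are additive in $\alpha$. Copies of $\hat A$ started from $j\le j'$ can therefore be coupled to stay ordered, with their difference dominated by a branching process with $\mathrm{NB}(1)$ offspring and $j'-j$ founders. By (11) with $\theta=0$, each founder has descendants after $u$ steps with probability $1/(u+1)$.

**Lemma A.3.** *$V$ is nondecreasing, $V(1)>0$, and for every $k\ge1$, as $t\to\infty$,*
$$r_t(k)\sim V(k)t^{-1-\sigma},\qquad\mathbb E_k[\hat A_t]\sim V(k)t^{-\sigma}.$$

*Proof.* We use the renewal method for branching processes stopped at zero; see Seneta and Tavaré (1983). Put
$$\Psi_t(j)=(j+1)^\sigma\,\mathbb E_k\Big[1-\Big(\frac j{j+1}\Big)^{\hat A_t}\Big],\qquad b_j=(j+1)^\sigma-j^\sigma.$$
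Conditioning on one step gives $\Psi_{t+1}(j)=\Psi_t(j+1)-r_t(k)b_{j+1}$. Since $\Psi_t(0)=r_t(k)$, we obtain
$$\sum_{s=0}^tr_s(k)b_{t-s}=\Psi_0(t)=\sum_{i=1}^k(-1)^{i-1}\binom ki(t+1)^{\sigma-i}.$$
In terms of the polylogarithm $\mathrm{Li}_\alpha(z)=\sum_{j\ge1}j^{-\alpha}z^j$, this says that
$$\sum_{t\ge0}r_t(k)z^t=\frac{\sum_{i=1}^k(-1)^{i-1}\binom ki\mathrm{Li}_{i-\sigma}(z)}{(1-z)\,\mathrm{Li}_{-\sigma}(z)}.$$
For non-integer $\alpha$, we have the classical expansion $\mathrm{Li}_\alpha(e^{-w})=\Gamma(1-\alpha)w^{\alpha-1}+\zeta(\alpha)+O(w)$ as $w\downarrow0$. It gives, as $z\uparrow1$,
$$\sum_{t\ge0}r_t(k)z^t=\frac k\sigma-\frac{\Gamma(1-\sigma)}\sigma\big(V(k)+o(1)\big)(1-z)^\sigma.$$
Thus $\sum_tr_t(k)=k/\sigma$. Since $r_t(k)$ is nondecreasing in $k$, so is $V(k)$. Also $V(1)>0$, because $\zeta<0$ on $(0,1)$.

The Tauberian theorem (Feller (1971), XIII.5) states that a monotone nonnegative sequence with generating function $\sim a(1-z)^{-\rho}$, where $a,\rho>0$, is $\sim at^{\rho-1}/\Gamma(\rho)$. Applied to the tail sums, it yields $\sum_{s\ge t}r_s(k)\sim V(k)t^{-\sigma}/\sigma$. Monotonicity of $r_t(k)$ in $t$ then gives the first asymptotic formula. The second follows from $\mathbb E_k[\hat A_t]=k-\sigma\sum_{s<t}r_s(k)$. □

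**Lemma A.4.** *Fix $k\ge1$ and consider neighbours in which $a$ has frequencies $k$ and $k+1$. Condition both outputs on containing $a$. As $n\to\infty$ and then $t\to\infty$, their total variation distance tends to zero, uniformly over such neighbours.*

*Proof.* We first couple the frequencies of $a$. Between positive states, the transition probabilities of $\hat A$ satisfy
$$\frac{p(i+1,j)}{p(i,j)}=\frac{i-\sigma+j}{2(i-\sigma)},$$
which increases in $j$. This monotone likelihood ratio property is preserved by products of kernels (Karlin (1968)). The laws of $\hat A_u$ given $\hat A_u\ge1$, from $k$ and from $k+1$, are therefore stochastically ordered. By Lemma A.3, both have mean $(1+o(1))u$, so they can be coupled with mean difference $o(u)$.

Let $\nu_i^u$, for $i\in\{k,k+1\}$, be the law of $\hat A_{2u}$ given $\hat A_0=i$ and $\hat A_u\ge1$. Running the ordered coupling for $u$ more steps gives $\|\nu_k^u-\nu_{k+1}^u\|_{\rm TV}\to0$.

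The inequality $\mathbb E[\hat A_{s+1}^2]\le\mathbb E[\hat A_s^2]+2\mathbb E[\hat A_s]$ and Lemma A.3 show that $\nu_i^u$ has second moment $O(u^2)$. Lemma 3.1 gives $V(j)\le Cj^{1+\sigma}$. Hence the weights $u^{-1-\sigma}V(j)$ are uniformly integrable under $\nu_i^u$. It follows that the two measures
$$\mathbb P_i[\hat A_{2u}=j]\,\frac{V(j)}{V(i)}=(1+o(1))\,\nu_i^u(j)\,u^{-1-\sigma}V(j),\qquad i\in\{k,k+1\},$$
also merge in total variation as $u\to\infty$.

For fixed $u$, let $t\to\infty$. By Lemmas 3.1 and A.3 and dominated convergence, the law of $(\hat A_s)_{s\le2u}$ given $\hat A_t\ge1$ converges to the unconditioned law reweighted by $V(\hat A_{2u})/V(i)$. After time $2u$, the two conditioned chains have the same transition kernels.

Given $\eta>0$, we can thus choose $u$ and $M$ with the following property. For all large $t$, and then all large $n$, the two conditioned frequency paths can be coupled so that, with probability at least $1-\eta$, they are at most $M$ up to time $2u$ and agree from then on.

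We now couple the other records, given such paths. By (S2), they follow iterated mechanisms of strength $\theta+\sigma$. Initially all of them but one are matched between the two datasets. Suppose that the two conditioning sets have a matched part $\mathbf z$ and at most $d$ further records each. The measure $\omega$ increases with the dataset, so both predictive laws dominate
$$\omega_{\mathbf z}^{\theta+\sigma}/(\theta+\sigma+|\mathbf z|+d).$$
Use this common component to produce matched draws. Declare all other draws unmatched, including the surplus draws of the larger generation.

The number of unmatched draws follows a Pólya urn. For fixed $t$ the frequency paths are tight in $n$. As $n\to\infty$, the unmatched count is therefore dominated in the limit by an $\mathrm{NB}(1)$ branching process with one founder and at most $M$ immigrants in each of the first $2u$ generations. The outputs differ with probability at most
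$$\eta+\frac{1+2uM}{t-2u+1}+o(1).$$
Let $n\to\infty$, then $t\to\infty$, then $\eta\to0$. □

*Proof of Theorem 3.3.* Take neighbours in which $a$ has frequencies $k+1$ and $k$, and consider the event that $a$ appears. Lemma A.3 gives
$$\liminf_{t\to\infty}\liminf_{n\to\infty}t^{1+\sigma}\delta_{n,t}(\epsilon)\ge V(k+1)-e^\epsilon V(k).$$
This proves the lower bound. Together with Theorem 3.1, it also shows that $\kappa_\sigma(\epsilon)<\infty$.

For the upper bound, use (5) with $\epsilon/2$ in place of $\epsilon$, and multiply by $t^{1+\sigma}$. The contribution of $O_3$ vanishes in the limit. Given $\eta>0$, choose $K$ so that $O_1$ contributes at most $\eta$ when $k\ge K$, and $O_2$ contributes at most $\eta+o(1)$ when $l\ge K$.

Consider either of $a,b$ whose frequency $j$ in $\mathbf y$ is below $K$. Let $O$ be the event that it appears, which contains $O_1$ or $O_2$ respectively. Then
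$$\Delta_\epsilon(P_t,P_t';O)\le\big(P_t(O)-e^\epsilon P_t'(O)\big)_++P_t(O)\,\|P_t(\cdot\mid O)-P_t'(\cdot\mid O)\|_{\rm TV}.$$
The last term can be omitted if $j=0$, since one of the two probabilities is then zero. Otherwise it is $o(t^{-1-\sigma})$, by Lemmas 3.1 and A.4.

Exactly one of $a,b$ is more frequent under $P$ than under $P'$. For that value, the rescaled first term tends to $(V(j+1)-e^\epsilon V(j))_+\le\kappa_\sigma(\epsilon)$. For the other value it tends to $(V(j)-e^\epsilon V(j+1))_+=0$. The upper limit is thus at most $\kappa_\sigma(\epsilon)+2\eta$, and $\eta$ is arbitrary.

Finally, $V(k+1)/V(k)\le e+\kappa_\sigma(1)/V(1)$ for all $k\ge1$. For large $\epsilon$, the supremum defining $\kappa_\sigma(\epsilon)$ is therefore attained at $k=0$. □
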